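# On the uniqueness of solutions to parabolic quasi-variational inequalities with regular, non-separated gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-variational inequalities for the parabolic $p$-Laplacian, $2\le p<\infty$, under the constraint $|\nabla u|\le\Phi(u)$ are studied. The domain is bounded and of class $C^3$, the initial and boundary values are zero, and the forcing term is Lipschitz. For uniformly positive gradient bounds with controlled second derivatives, the solution of the underlying variational inequality is shown to be a Lipschitz function of the bound. Here bounds are compared in a first-order norm and solutions in the energy metric. In this setting the contraction theorem of Hintermüller and Rautenberg, which requires $\Phi(u)=\Gamma(u)\phi$, extends to maps $\Phi$ of arbitrary rank with a small Lipschitz constant. For Lipschitz maps of Volterra type no smallness is needed.

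*Mathematics Subject Classification:* 35K86, 35K92, 47J20, 49J40

*Keywords:* Quasi-variational inequality, gradient constraint, $p$-Laplacian, uniqueness, Lipschitz stability

## 1. Introduction

Pointwise bounds on the gradient entered the theory of variational inequalities (VIs) with the elastoplastic torsion problem; see [3]. In critical-state models of sandpiles and superconductors the bound depends on the unknown, and the problem becomes a quasi-variational inequality (QVI); see [18], [19] and the survey [20]. Compactness gives existence for large classes of such problems [17]. Much less is known about uniqueness than for obstacle constraints, where order arguments are available [5].

Building on their elliptic result [10], Hintermüller and Rautenberg proved in [11, Theorem 3.2] that the solution map of a parabolic QVI is contractive under a smallness condition. The constraint map must have the *separated* form $\Phi(v)=\Gamma(v)\phi$, with $\Gamma$ real valued and $\phi$ fixed. In [11, Section 6] they ask about three situations outside their theorem: maps $\sum_i\Gamma_i(v)\phi_i$ of higher rank, the $p$-Laplacian, and causal constraints. Rodrigues and Santos developed the method further for separated bounds, including operators of $p$-Laplace type [20, Section 3.5], and carried it over to thick flows [21].

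Separation makes all constraint sets dilations of a single set. Without it, the best estimate known to us is that of Miranda, Rodrigues and Santos [17]: the solution of the VI is Hölder continuous of exponent $1/2$ with respect to the bound in $L^1(0,T;L^\infty(\Omega))$. This gives no contraction, however weak the coupling.

In this paper we remove the separation hypothesis for gradient constraints with regular data. We consider the $p$-Laplacian with $p\ge2$ on a bounded $C^3$ domain, with zero initial and boundary values and a Lipschitz forcing term of arbitrary size and sign. The bounds $g$ are uniformly positive, $g$, $\partial_tg$, $\nabla g$ and $D^2g$ are bounded, and $\partial_t^2g\in L^1(0,T;L^2(\Omega))$.

Theorem 4.3 shows that the solution of the VI is then Lipschitz in $g$, from a first-order norm into the energy metric. On finite-dimensional families of such bounds this raises the exponent from $1/2$ to $1$. Our main result, Theorem 4.4, derives existence, uniqueness and linear convergence of the fixed point iteration in two cases:

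- $\Phi$ has arbitrary, even infinite, rank and a small Lipschitz constant;
- $\Phi$ satisfies a Lipschitz condition of Volterra type with an arbitrary constant.

This addresses the three questions of [11] within the stated setting. The theorem of [11] also allows rough data, abstract operators and obstacles, and those cases are not covered here.

The proof needs bounded second derivatives near the active set. The classical estimates of this kind [4], [22] use the equivalence with an obstacle problem [2], which fails for general data; see [20, Section 2.3]. We instead double the variables, in the manner of Ishii and Lions [12], at pairs of points joined by a transport ray in the sense of optimal transport [8]. We then adapt the dyadic argument of Andersson, Lindgren and Shahgholian [1] and of Figalli and Shahgholian [9]. The resulting regularity allows us to solve a transport equation, whose solution replaces the dilation used in [11].

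Section 2 sets up the problem and lists the results that we quote. Section 3 contains the regularity theory for the VI. The stability and contraction theorems are proved in Section 4, followed by three examples. Section 5 discusses what remains open.

### 1.1. Notation

The norm of a space $X$ is $|\cdot|_X$. We write $|\cdot|_q$ and $|\cdot|_{1,\infty}$ for the norms of $L^q(\Omega)$ and $W^{1,\infty}(\Omega)$, and $(\cdot,\cdot)$ for the product of $L^2(\Omega)$ or the duality extending it. The space $W_0^{1,\infty}(\Omega)$ consists of the Lipschitz functions vanishing on $\partial\Omega$, extended by zero. The symbols $\nabla$ and $D^2$ act on the space variables. Hölder continuity in space and time refers to the parabolic distance, and $W^{2,1}_q$ is the usual parabolic Sobolev space.

For $p\ge2$ put $V(\xi)=|\xi|^{(p-2)/2}\xi$. We use the standard inequalities
$$
|\xi-\eta|^p\le C_p|V(\xi)-V(\eta)|^2\le C_p'\,\big(|\xi|^{p-2}\xi-|\eta|^{p-2}\eta\big)\cdot(\xi-\eta). \tag{1}
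$$
On bounded sets, $|\xi|^{p-2}\xi$ is a Lipschitz function of $V(\xi)$.

## 2. Problem formulation

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain of class $C^3$. We let $\mathrm I=(0,T)$ with $T<\infty$, $Q=\mathrm I\times\Omega$, $2\le p<\infty$ and $f\in W^{1,\infty}(Q)$. Set
$$
\mathscr V=L^p(\mathrm I;W_0^{1,p}(\Omega)),\qquad \mathscr W=\mathscr V\cap C(\bar{\mathrm I};L^2(\Omega)),\qquad \mathscr K(g)=\{v\in\mathscr V:|\nabla v|\le g\text{ a.e.}\}.
$$
Given $g\ge0$, the VI asks for $u\in\mathscr K(g)$ with $\partial_tu\in\mathscr V'$, $u(0)=0$ and
$$
\int_{\mathrm I}(\partial_tu-\Delta_pu-f,\,v-u)\,dt\ge0\qquad\forall v\in\mathscr K(g). \tag{2}
$$
By monotonicity there is at most one solution, denoted by $S(g)$. For a map $\Phi$ defined on a set $\mathscr C\subset\mathscr W$ we consider the following QVI.

**Problem (P).** Find $u\in\mathscr C$ such that $u=S(\Phi(u))$.

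### 2.1. Admissible bounds and metrics

Fix $0<\nu\le M$ and define
$$
\mathscr G=\{g:\ g\ge\nu\ \text{ and }\ |g|,\,|\partial_tg|,\,|\nabla g|,\,|D^2g|\le M\ \text{ a.e. in }Q\}.
$$
For $0<t\le T$, bounds and states are compared by
$$
|h|_{\mathscr E_t}=|h|_{L^2(0,t;W^{1,\infty}(\Omega))}+|\partial_th|_{L^1(0,t;L^2(\Omega))},
$$
$$
\varrho_t(v,w)=\max_{0\le s\le t}|v(s)-w(s)|_2+|V(\nabla v)-V(\nabla w)|_{L^2((0,t)\times\Omega)}.
$$
By (1) and the continuity of $V:L^p\to L^2$, the metric space $(\mathscr W,\varrho_T)$ is complete. For $p=2$, $\varrho_T$ is induced by the usual energy norm. Testing (2) with $u\mathbf 1_{(s,T)}$ for $s\le t$ gives
$$
\varrho_t(S(g),0)\le4\int_0^t|f(s)|_2\,ds. \tag{3}
$$

Unless stated otherwise, constants $C$ depend only on $p$, $\Omega$, $T$, $|f|_{W^{1,\infty}(Q)}$, $\nu$ and $M$.

### 2.2. Results from parabolic theory

For $F\in L^2(Q)$ let $z\in\mathscr V$ be the weak solution of
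$$
\partial_tz-\Delta_pz=F,\qquad z(0)=0. \tag{4}
$$
We use the following known facts.

**R1** ([6, Theorems 2.1 and 2.2]). One has $|\partial_tz|_{L^2(Q)}\le C|F|_{L^2(Q)}$ and $|\nabla z|^{p-2}\nabla z\in L^2(\mathrm I;H^1(\Omega))$.

**R2** ([14]; [7, Chapters IX and X]). If $F$ is bounded, then $z$ and $\nabla z$ are Hölder continuous on $\bar Q$. The exponent and the norms are controlled by $p$, $\Omega$, $T$ and a bound for $|F|$.

**R3** ([13, Chapter IV]; [15, Chapters IV, V and VII]). Let $\mathcal L=\partial_t-\tilde a:D^2$ have uniformly elliptic $C^\alpha$ coefficients. For $h\in L^q$, $2\le q<\infty$, the equation $\mathcal Lw=h$ with zero initial and lateral values has a unique solution in $W_q^{2,1}$, of norm at most $C|h|_{L^q}$. If $h\in C^\alpha$ vanishes near the initial time, then $\partial_tw$ and $D^2w$ have $C^\alpha$ norms at most $C|h|_{C^\alpha}$. Further, let $Q_r=(t_0-r^2,t_0)\times(B_r(x_0)\cap\Omega)$ with $x_0\in\Omega$. If $h$ is bounded and vanishes in $Q_{2r}$, then
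$$
\sup_{Q_r}|D^2w|+r^\alpha[D^2w]_{\alpha;Q_r}\le Cr^{-2-(N+2)/2}|w|_{L^2(Q_{2r})}. \tag{5}
$$
The constants in R3 depend on $\Omega$, $q$, $\alpha$, the length of the time interval, and the ellipticity and Hölder norm of $\tilde a$.

These facts combine as follows. For $\xi\ne0$ put
$$
a(\xi)=|\xi|^{p-2}\big(\mathrm{Id}+(p-2)|\xi|^{-2}\xi\otimes\xi\big).
$$
Let $F$ be bounded and $\lambda>0$. By R2 there is a smooth $\chi:\bar Q\to[0,1]$ which equals $1$ on $\{|\nabla z|\ge\lambda\}$ and is supported in $\{|\nabla z|>\lambda/2\}$. In particular $\chi$ vanishes near $t=0$. Interpolating between $a(\nabla z)$ and $\mathrm{Id}$ where $|\nabla z|<\lambda/2$, we obtain a uniformly elliptic, Hölder continuous $\tilde a$ which equals $a(\nabla z)$ on the support of $\chi$. By R1, $\chi z\in W_2^{2,1}(Q)$ and
$$
\mathcal L(\chi z)=\chi F+z\,\mathcal L\chi-2\tilde a\nabla\chi\cdot\nabla z. \tag{6}
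$$
The bounds on $\chi$ and $\tilde a$ depend on $F$ only through a bound for $|F|$.

Call $(t,x)\in(0,T]\times\Omega$ a *regular point* of $z$ if

- $\nabla z(t,x)\neq0$ and $z(t,\cdot)$ has a second-order Taylor expansion at $x$;
- $z(\cdot,x)$ has a left derivative at $t$;
- $\partial_tz-a(\nabla z):D^2z=F$ holds at $(t,x)$.

By (6) and R3, $\chi z\in W_q^{2,1}(Q)$ for all $q<\infty$. Hence almost every point of $\{\nabla z\ne0\}$ is regular. If $F$ is Hölder continuous, then every point of $(0,T]\times\Omega$ with $\nabla z\ne0$ is regular.

## 3. Regularity for the variational inequality

Fix $g\in\mathscr G$. Using an extension operator in $x$ and a cut-off, extend $g$ to $\bar{\mathrm I}\times\mathbb R^N$ so that $g\ge\nu/2$ and $g$, $\partial_tg$, $\nabla g$, $D^2g$ are bounded by $C$.

For a Lipschitz path $\gamma$ in $\mathbb R^N$ let $\mathrm{Len}_t(\gamma)=\int g(t,\gamma)|\gamma'|$. Let $d_t(x,y)$ be the least such length of a path from $x$ to $y$; minimizing paths exist. A function belongs to
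$$
K(t)=\{v\in W_0^{1,\infty}(\Omega):|\nabla v|\le g(t)\}
$$
if and only if it vanishes outside $\Omega$ and is $1$-Lipschitz for $d_t$ on $\mathbb R^N$. Note also that
$$
K(s)\subset(1+C|t-s|)K(t). \tag{7}
$$

We begin with the two-point estimate on which this section rests.

**Lemma 3.1.** *Let $z$ solve (4) with $F=f-\mu$, where $\mu$ is bounded, and set $z=\mu=0$ outside $\Omega$. Suppose that*
$$
\Theta(t,x,y)=z(t,y)-z(t,x)-d_t(x,y)
$$
*attains its maximum over $\bar{\mathrm I}\times\mathbb R^N\times\mathbb R^N$ at $(t,x,y)$, with $t>0$ and $x\ne y$. Let $\Pi=\{t\}\times(\{x,y\}\cap\Omega)$. Then, with $C$ independent of $\mu$:*

(a) *$\nu/2\le|\nabla z|\le C$ on $\Pi$.*

(b) *If the points of $\Pi$ are regular and $\mu(t,y)>\mu(t,x)$, then $\mu(t,y)-\mu(t,x)\le C$ and $|D^2z|\le C$ on $\Pi$.*

*Proof.* We omit $t$ where possible. The maximum $m$ is nonnegative, so $x$ and $y$ do not both lie outside $\Omega$. The statement is invariant under $(z,f,\mu,x,y)\mapsto(-z,-f,-\mu,y,x)$, so we may assume $y\in\Omega$. If $x\notin\Omega$, maximality gives $d_t(x,y)=d_t(y,\mathbb R^N\setminus\Omega)$, and hence $x\in\partial\Omega$.

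Let $\gamma:[0,\ell]\to\mathbb R^N$ be a minimizing path from $x$ to $y$ with $|\gamma'|=1$. Since $x,y\in\bar\Omega$, we have $|x-y|\le\ell\le C$.

Maximality in the last variable gives
$$
z(y')-z(y)\le C|y'-y|,\qquad z(y)-z(\gamma(s))\ge d_t(\gamma(s),y)\ge\tfrac\nu2(\ell-s).
$$
This proves (a) at $y$. If $x\in\Omega$, it follows at $x$ by symmetry.

We turn to (b). For $s<t$ we have $d_s(x,y)\le\mathrm{Len}_s(\gamma)\le d_t(x,y)+C\ell(t-s)$. Thus maximality in time yields
$$
\partial_tz(y)-\partial_tz(x)\ge-C\ell. \tag{8}
$$
For $\xi,\eta\in\mathbb R^N$ let $J(s)=\xi+s(\eta-\xi)/\ell$. We use $|\gamma'\pm J'|\le1\pm\gamma'\cdot J'+\frac12|J'|^2$ together with
$$
g(\gamma+J)+g(\gamma-J)\le2g(\gamma)+C|J|^2,\qquad |g(\gamma+J)-g(\gamma-J)|\le C|J|.
$$
These give
$$
\begin{aligned}
\mathrm{Len}_t(\gamma+J)+\mathrm{Len}_t(\gamma-J)-2\,\mathrm{Len}_t(\gamma)
&\le C\int_0^\ell\big(|J|^2+|J'|^2\big)\,ds\\
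&\le C\big(\ell|\xi|^2+\ell^{-1}|\eta-\xi|^2\big).
\end{aligned} \tag{9}
$$

*Case 1: $x\in\Omega$.* Translating $\gamma$ by $\xi$ changes its length by at most $C\ell|\xi|$. Hence maximality gives $|\nabla z(y)-\nabla z(x)|\le C\ell$. Next compare $\Theta(t,x,y)$ with $\Theta(t,x\pm s\xi,y\pm s\eta)$ and let $s\to0$. By (9),
$$
D^2z(y)\eta\cdot\eta-D^2z(x)\xi\cdot\xi\le C\big(\ell|\xi|^2+\ell^{-1}|\eta-\xi|^2\big).
$$
Put $\sigma_x=a(\nabla z(x))^{1/2}$ and $H_x=\sigma_xD^2z(x)\sigma_x$, and likewise at $y$. By (a), the matrices $\sigma_x,\sigma_y$ and their inverses are bounded by $C$, and $|\sigma_y-\sigma_x|\le C\ell$. Choose $\xi=\sigma_xe$ and $\eta=\sqrt{1+\theta}\,\sigma_ye$ with $e\in\mathbb R^N$. We obtain
$$
(1+\theta)H_y-H_x\le C\ell\,\mathrm{Id}\qquad\text{for }|\theta|\le\min(1,\ell). \tag{10}
$$
On the other hand, the equation at the two points, (8) and the Lipschitz continuity of $f$ give
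$$
0<\mu(y)-\mu(x)\le\operatorname{tr}(H_y-H_x)+C\ell.
$$
By (10) with $\theta=0$, every eigenvalue of $H_y-H_x$ is at most $C\ell$. Therefore $\mu(y)-\mu(x)\le C\ell$. The trace is at least $-C\ell$, so also $|H_y-H_x|\le C\ell$.

Now (10) yields $\theta H_y\le C\ell\,\mathrm{Id}$ for $\theta=\pm\min(1,\ell)$. As $\ell\le C$, this bounds $H_y$, and then $H_x$.

*Case 2: $x\in\partial\Omega$.* The signed distance $\psi=d_t(\cdot,\mathbb R^N\setminus\Omega)-d_t(\cdot,\Omega)$ is $1$-Lipschitz for $d_t$. We have $z\le m+\psi$ in $\Omega$, with equality at $y$, and $\psi(y)=\mathrm{Len}_t(\gamma)$.

Let $\psi_0$ be the Euclidean signed distance, which is $C^2$ near $\partial\Omega$. In either metric, shortest paths from $x+\xi$ to $\partial\Omega$ stay within distance $C|\xi|$ of $x$. Hence $\psi(x+\xi)=g(x)\psi_0(x+\xi)+O(|\xi|^2)$, and
$$
\psi(x+\xi)+\psi(x-\xi)\le C|\xi|^2
$$
for small $\xi$. Since $\psi(y\pm\xi)\le\psi(x\pm\xi)+\mathrm{Len}_t(\gamma\pm\xi)$, estimate (9) with $\eta=\xi$ gives
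$$
\psi(y+\xi)+\psi(y-\xi)-2\psi(y)\le C|\xi|^2.
$$
Thus $D^2z(y)\le C\,\mathrm{Id}$. By (8), in which $\partial_tz(x)=0$, and by the equation,
$$
0<\mu(y)\le C+a(\nabla z(y)):D^2z(y).
$$
In view of (a), the last two inequalities bound both $\mu(y)$ and $|D^2z(y)|$. □

The first application shows that the reaction $\mu$ of the constraint is bounded. Existence of strong solutions is known from [17], and is obtained again in the proof.

**Proposition 3.2.** *For $g\in\mathscr G$ the solution $u=S(g)$ exists. It solves (4) with $F=f-\mu$, where $|\mu|\le C$, and $u(t)\in K(t)$ for every $t$. For a.e. $t$, every $\varepsilon\ge0$ and every $v\in W_0^{1,\infty}(\Omega)$,*
$$
|\nabla v|^2\le g(t)^2+\varepsilon\quad\Longrightarrow\quad(\mu(t),v-u(t))\le C\varepsilon. \tag{11}
$$
*In particular, there is a constant $R_1$ with $|\partial_tS(g)|_{L^2(Q)}\le R_1$ for all $g\in\mathscr G$.*

*Proof.* Let $P_t$ be the projection of $L^2(\Omega)$ onto $K(t)$. By (7), we may test the inequality characterizing $P_tv$ with $P_sv/(1+C|t-s|)$, and conversely. Adding the results gives
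$$
|P_tv-P_sv|_2^2\le C(1+|v|_2)|t-s|.
$$
For $n\in\mathbb N$ consider the Moreau–Yosida approximation
$$
\partial_tz-\Delta_pz=f-\mu_n,\qquad \mu_n(t)=n\big(z(t)-P_tz(t)\big),\qquad z(0)=0.
$$
The map $F\mapsto z$ in (4) is Lipschitz from $L^1(0,t;L^2)$ to $C([0,t];L^2)$, so Picard iteration gives a solution $z=z_n$.

The functions $P_tz(t)$ are uniformly bounded and uniformly Lipschitz in $x$. Testing with $(\pm z-k)^+$ for a large constant $k$ shows that $z$ is bounded. By R2, $z$ is Hölder continuous. Then $t\mapsto P_tz(t)$ is Hölder continuous in $L^2(\Omega)$ and, by interpolation, in $C(\bar\Omega)$. So $\mu_n$ is Hölder continuous, and all points of $(0,T]\times\Omega$ with $\nabla z\ne0$ are regular.

Let $m\ge0$ be the maximum of $\Theta$. It is attained, because $\Theta\le0$ outside a compact set. If $m>0$, a maximum point has $t>0$ and $x\ne y$, and the points of $\Pi$ are regular by Lemma 3.1(a). Since $P_tz(t)$ is $1$-Lipschitz for $d_t$,
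$$
\mu_n(t,y)-\mu_n(t,x)\ge nm>0.
$$
Lemma 3.1(b) therefore gives $m\le C/n$.

For fixed $t$ define
$$
\underline z(x)=\inf_y\big(z(y)+d_t(x,y)\big),\qquad \overline z(x)=\sup_y\big(z(y)-d_t(x,y)\big).
$$
Both functions are $1$-Lipschitz for $d_t$, and $z-m\le\underline z\le z\le\overline z\le z+m$. The function $\max(\underline z,\min(P_tz,\overline z))$ belongs to $K(t)$ and is pointwise at least as close to $z$ as $P_tz$ is. Hence it equals $P_tz$. It follows that $|z-P_tz|\le m$, and so $|\mu_n|\le C$.

By R1 and R2, along a subsequence $z_n\to u$ and $\nabla z_n\to\nabla u$ uniformly, $\partial_tz_n\rightharpoonup\partial_tu$ in $L^2(Q)$, and $\mu_n\to\mu$ weakly-$*$ in $L^\infty(Q)$. Also $P_tz_n(t)\to u(t)$ uniformly on $\bar Q$, so $u(t)\in K(t)$. For $v\in\mathscr K(g)$, the inequality $\int_{\mathrm I}(\mu_n,v-P_tz_n)\,dt\le0$ passes to the limit and gives (2).

Finally, let $t$ be a Lebesgue point of $\mu:\mathrm I\to L^2(\Omega)$ and let $v\in K(t)$. Test (2) with the function equal to $v/(1+C|s-t|)$ for $s$ near $t$, and to $u(s)$ otherwise. Shrinking the interval gives $(\mu(t),v-u(t))\le0$. For $v$ as in (11), apply this to $v/(1+\varepsilon/(2\nu^2))\in K(t)$ and use $(\mu(t),u(t))\le C$. □

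The next lemma adapts the argument of [1] and [9]. We include the proof because we need Hölder coefficients and estimates up to the boundary.

**Lemma 3.3.** *Let $\mathcal L$ be as in R3, and let $v\in W_2^{2,1}(Q)$ solve $\mathcal Lv=h$ with zero initial and lateral values. Suppose that $|h|\le1$, and that $|D^2v|\le1$ a.e. on $E=\{h\ne0\}$. Then $|D^2v|\le C$ a.e. in $Q$, where $C$ depends only on the quantities listed in R3.*

*Proof.* For $t<0$, extend $v$ and $h$ by zero and the coefficients constantly in time. Fix $X_0=(t_0,x_0)\in Q$, and work below the time $t_0$. Put
$$
r_k=2^{-k}(\sqrt T+\operatorname{diam}\Omega),\qquad Q^k=Q_{r_k},\qquad \eta_k=r_k^{-N-2}|E\cap Q^k|\le C.
$$
Let $v_k$ solve $\mathcal Lv_k=h\mathbf 1_{Q^k}$ with zero data. Then $v_0=v$ and $|D^2v_k|_{L^2}^2\le C|E\cap Q^k|$.

The function $w_k=v_k-v_{k+1}$ vanishes for $t\le t_0-r_k^2$, so
$$
|w_k|_{L^2}\le r_k^2|\partial_tw_k|_{L^2}\le Cr_k^2|E\cap Q^k|^{1/2}.
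$$
Since $\mathcal Lw_k=0$ in $Q^{k+1}$, estimate (5) gives
$$
\sup_{Q^{k+2}}|D^2w_k|+r_k^\alpha[D^2w_k]_{\alpha;Q^{k+2}}\le C\eta_k^{1/2}.
$$
Set $H_k=\sum_{j<k}D^2w_j(X_0)$. From $v=v_k+\sum_{j<k}w_j$ we obtain
$$
|H_{k+1}-H_k|\le C\eta_k^{1/2},\qquad |D^2v-H_k-D^2v_k|\le C\sum_{j<k}2^{-\alpha(k-j)}\le C_1\ \text{ in }Q^{k+1}. \tag{12}
$$
Suppose that $|H_k|\ge1+C_1+A$ for some $A>0$. Then $|D^2v_k|\ge A$ a.e. on $E\cap Q^{k+1}$, and Chebyshev's inequality gives $\eta_{k+1}\le CA^{-2}\eta_k$. Fix $A$ so large that this implies $\eta_{k+1}\le\eta_k/4$.

Along any run of consecutive indices with $|H_k|\ge1+C_1+A$, the numbers $\eta_k^{1/2}$ thus decay geometrically, and their sum is at most $C$. Since $H_0=0$, the first part of (12) shows that $|H_k|\le C$ for all $k$. The second part then gives $|D^2v|_{L^2(Q^{k+1})}^2\le Cr_k^{N+2}$. Lebesgue's differentiation theorem completes the proof. □

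**Theorem 3.4.** *Let $g\in\mathscr G$ and $u=S(g)$. Then*
$$
|D^2u|+|\partial_tu|\le C\qquad\text{a.e. in }\{|\nabla u|>\nu/8\}.
$$

*Proof.* Local variations in (2) show that $\mu=0$ a.e. in the open set $\{|\nabla u|<g\}$. Hence almost every point of $\{\mu\ne0\}$ satisfies $|\nabla u|\ge\nu$ and is regular. We first prove that
$$
|D^2u|\le C\qquad\text{a.e. on }\{\mu\neq0\}. \tag{13}
$$
Fix $t$ such that (11) holds and almost every point of $\{\mu(t)\ne0\}$ is regular, and omit $t$ from the notation. Let $G$ be the union of $\partial\Omega$ and a $\sigma$-compact subset of $\{\mu<0\}$ which has full measure in $\{\mu<0\}$ and consists of regular points.

We claim that for a.e. $y\in\{\mu>0\}$ there is $x\in G$ with
$$
u(y)-u(x)=d_t(x,y).
$$
The points $y\in\bar\Omega$ having such a partner form a $\sigma$-compact set. If the claim fails, there is therefore a compact set $E\subset\{\mu>0\}$ of positive measure whose points have no partner. The continuous function
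$$
q(x)=\min_{y\in E}\big(u(x)-u(y)+d_t(x,y)\big)\ge0
$$
vanishes on $E$ and is positive on $G$. Every path from $\mathbb R^N\setminus\Omega$ to $E$ meets $\partial\Omega$, so $q\ge\min_{\partial\Omega}q>0$ outside $\Omega$. Consequently, for small $\varepsilon>0$,
$$
u+(\varepsilon-q)^+=\max\Big(u,\ \varepsilon+\max_{y\in E}\big(u(y)-d_t(\cdot,y)\big)\Big)\in K(t).
$$
By (11), $\int_\Omega\mu\,(1-q/\varepsilon)^+\,dx\le0$. Letting $\varepsilon\to0$ gives $\int_{\{q=0\}}\mu\,dx\le0$. But $\mu\ge0$ a.e. on $\{q=0\}$, and $\mu>0$ on $E$. This contradiction proves the claim.

For $z=u$ the maximum of $\Theta$ is zero, and it is attained at each pair just found. Lemma 3.1(b) therefore bounds $D^2u$ a.e. on $\{\mu>0\}$. The set $\{\mu<0\}$ is treated by changing signs, and (13) follows.

Now use (6) with $z=u$ and $\lambda=\nu/8$. Write $\chi u=v^0+v$, where $v$ solves $\mathcal Lv=-\chi\mu$ with zero data. Then $\mathcal Lv^0$ is Hölder continuous and vanishes near $t=0$, so $|D^2v^0|\le C$ by R3. By (13), $|D^2v|\le C$ a.e. on $\{\chi\mu\ne0\}$. Lemma 3.3, applied to a multiple of $v$, gives $|D^2(\chi u)|\le C$. The equation then bounds $\partial_t(\chi u)$. □

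## 4. Contractivity of $v\mapsto S(\Phi(v))$ without separation of variables

We start with two preliminary results. The first constructs a corrector $Y$ such that replacing $u$ by $u+Y$ changes $\frac12|\nabla u|^2$ by a prescribed amount, to first order, near the active set.

**Lemma 4.1.** *Let $g\in\mathscr G$ and $u=S(g)$. There are linear maps $\mathcal Y_t:W^{1,\infty}(\Omega)\to W_0^{1,\infty}(\Omega)$, $t\in\bar{\mathrm I}$, with $\mathcal Y_0=0$ and the following properties.*

(a) *$\nabla u(t)\cdot\nabla\mathcal Y_th=h$ a.e. on $\{|\nabla u(t)|\ge\nu/2\}$.*

(b) *$|\mathcal Y_th|_{1,\infty}\le C|h|_{1,\infty}$ and $|\mathcal Y_th|_2\le C|h|_2$.*

(c) *For all $s,t\in\bar{\mathrm I}$ and $h,h'\in W^{1,\infty}(\Omega)$,*
$$
|\mathcal Y_sh'-\mathcal Y_th|_2\le C|h'-h|_2+C|h|_{1,\infty}\big(|u(s)-u(t)|_2+|V(\nabla u(s))-V(\nabla u(t))|_2\big).
$$

*Proof.* Choose a smooth $\omega_0:[0,\infty)\to[0,1]$ which vanishes on $[0,\nu/4]$ and equals $1$ on $[\nu/2,\infty)$. Put
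$$
\omega=\omega_0(|\nabla u|),\qquad b=\omega\nabla u,\qquad c=\omega|\nabla u|^2+1-\omega\ \ge\ c_0:=\min(1,\nu^2/16).
$$
By Theorem 3.4, $b(t)$ and $c(t)$ are Lipschitz on $\bar\Omega$ with a constant $\Lambda$ satisfying $1\le\Lambda\le C$. This holds for a.e. $t$, and by continuity for every $t$.

Set $\kappa=2N\Lambda/c_0$ and $B=\kappa^{-1}\tanh(\kappa u)\,b$. For fixed $t$, the field $B$ is Lipschitz and vanishes on $\partial\Omega$; we extend it by zero. In $\Omega$,
$$
DB=\cosh^{-2}(\kappa u)\,\omega\,\nabla u\otimes\nabla u+\kappa^{-1}\tanh(\kappa u)\,Db.
$$
The first term is nonnegative, and the second has norm at most $c_0/(2N)$. Hence
$$
DB\,\xi\cdot\xi\ge-\tfrac{c_0}2|\xi|^2,\qquad \operatorname{div}B\le c+\tfrac{c_0}2\le\tfrac32c. \tag{14}
$$
Let $\mathcal T_tZ=B\cdot\nabla Z+cZ$. For Lipschitz $Z$, integration by parts gives $(\mathcal T_tZ,Z)=\int_\Omega(c-\frac12\operatorname{div}B)Z^2\,dx$. Therefore
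$$
|Z|_2\le\frac4{c_0}|\mathcal T_tZ|_2. \tag{15}
$$
The flow $X_r$ of $-B$ leaves $\bar\Omega$ invariant. By (14), it satisfies $|X_r(x)-X_r(x')|\le e^{c_0r/2}|x-x'|$ for $r\ge0$. With $\tilde h=h/\cosh(\kappa u)$, define
$$
Z(x)=\int_0^\infty\tilde h(X_r(x))\exp\Big(-\int_0^rc(X_{r'}(x))\,dr'\Big)\,dr.
$$
The $W^{1,\infty}$ norm of the integrand is at most $C(1+r)e^{-c_0r/2}|h|_{1,\infty}$. Thus $|Z|_{1,\infty}\le C|h|_{1,\infty}$. Differentiation along the flow shows that $\mathcal T_tZ=\tilde h$ wherever $Z$ is differentiable.

Set $\mathcal Y_th=\kappa^{-1}\sinh(\kappa u)\,Z$. This function vanishes on $\partial\Omega$ and for $t=0$. Where $\omega=1$,
$$
\nabla u\cdot\nabla\mathcal Y_th=\cosh(\kappa u)\,\mathcal T_tZ=h.
$$
This is (a). Part (b) follows from the bound on $Z$ and from (15).

For (c), let $Z'$ and $\tilde h'$ correspond to $(s,h')$. Then
$$
\mathcal T_s(Z'-Z)=\tilde h'-\tilde h-(B(s)-B(t))\cdot\nabla Z-(c(s)-c(t))Z.
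$$
The quantities $b$ and $c$ are Lipschitz functions of $V(\nabla u)$, because they are constant for $|\nabla u|\le\nu/4$ and $V^{-1}$ is smooth away from the origin. Hence (15) yields (c). □

Where $|\nabla u|<\nu/2$ we have $g^2-|\nabla u|^2\ge3\nu^2/4$. Thus (a), (b) and Young's inequality give, a.e. in all of $\Omega$,
$$
|\nabla u(t)\cdot\nabla\mathcal Y_th-h|\le\tfrac12\big(g(t)^2-|\nabla u(t)|^2\big)+C|h|_{1,\infty}^2. \tag{16}
$$
For the same reason, the left side is at most $C|h|_{1,\infty}\big(g(t)^2-|\nabla u(t)|^2\big)$.

From now on, constants may also depend on a number $M'\geq0$.

**Proposition 4.2.** *Let $g\in\mathscr G$ satisfy $|\partial_t^2g|_{L^1(\mathrm I;L^2(\Omega))}\le M'$, and let $u=S(g)$. Then $|\partial_tV(\nabla u)|_{L^2(Q)}\le C$.*

*Proof.* Let $\tau>0$ be small. For $t\in(\tau,T-\tau)$ put
$$
\varphi=u(t+\tau)+u(t-\tau)-2u(t),\qquad \zeta=g(t+\tau)+g(t-\tau)-2g(t),\qquad h=g(t)\zeta.
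$$
At time $t$, the constraints at the times $t\pm\tau$ give
$$
\nabla u\cdot\nabla\varphi\le|\nabla u|(\zeta+2g)-2|\nabla u|^2=h+(g-|\nabla u|)(2|\nabla u|-\zeta)\le h+C(g^2-|\nabla u|^2).
$$
Since $|h|_{1,\infty}\le C$, the observation after (16) shows that $\psi=\varphi-\mathcal Y_th$ satisfies $\nabla u\cdot\nabla\psi\le C(g^2-|\nabla u|^2)$. For small $s>0$ it follows that
$$
|\nabla(u+s\psi)|^2\le g^2+s^2|\nabla\psi|_\infty^2.
$$
Apply (11), divide by $s$ and let $s\to0$. This gives $(\mu(t),\psi)\le0$, and hence $(\mu(t),\varphi)\le C|\mathcal Y_th|_2\le C|\zeta|_2$. Therefore
$$
\int_\tau^{T-\tau}(\mu,\varphi)\,dt\le CM'\tau^2.
$$
Let $w(t)=u(t+\tau)-u(t)$. Then
$$
\begin{aligned}
\int_0^{T-\tau}(\mu(t)-\mu(t+\tau),w(t))\,dt
={}&\int_\tau^{T-\tau}(\mu,\varphi)\,dt+\int_0^\tau(\mu(t),w(t))\,dt\\
&-\int_{T-\tau}^T(\mu(t),w(t-\tau))\,dt.
\end{aligned}
$$
At almost every point with $\mu(t,x)\ne0$ we have $|\nabla u(t,x)|\ge\nu$. By uniform continuity, $|\nabla u(s,x)|>\nu/8$ for $|s-t|\le\tau$. Theorem 3.4 then gives $|u(s,x)-u(t,x)|\le C\tau$ for these $s$. So the last two integrals are $O(\tau^2)$, and the left side is at most $C\tau^2$.

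Insert $\mu=f-\partial_tu+\Delta_pu$ on the left and use (1). We obtain
$$
\int_0^{T-\tau}|V(\nabla u(t+\tau))-V(\nabla u(t))|_2^2\,dt\le C\Big(\tau^2+|u(\tau)|_2^2+\tau\int_0^{T-\tau}|w|_2\,dt\Big).
$$
By (3), $|u(\tau)|_2\le C\tau$. By Proposition 3.2, the last integral is at most $C\tau$. Hence the right side is at most $C\tau^2$, which proves the assertion. □

We can now prove the Lipschitz estimate.

**Theorem 4.3.** *Let $\Omega$ be a bounded $C^3$ domain, $2\le p<\infty$ and $f\in W^{1,\infty}(Q)$. There is a constant $C_*$, depending only on $p$, $\Omega$, $T$, $|f|_{W^{1,\infty}(Q)}$, $\nu$, $M$ and $M'$, such that*
$$
\varrho_t\big(S(g_1),S(g_2)\big)\le C_*\,|g_1-g_2|_{\mathscr E_t},\qquad 0<t\le T,
$$
*for all $g_1,g_2\in\mathscr G$ with $|\partial_t^2g_1|_{L^1(\mathrm I;L^2(\Omega))}\le M'$.*

*Proof.* Let $u_i=S(g_i)$, with reactions $\mu_i$, and put
$$
e=u_2-u_1,\qquad h=\tfrac12(g_2^2-g_1^2),\qquad \delta(t)=|g_2(t)-g_1(t)|_{1,\infty}.
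$$
Let $Y(t)=\mathcal Y_th(t)$, where $\mathcal Y_t$ is built from $u_1$. Then $Y(0)=0$ and $|Y(t)|_{1,\infty}\le C\delta(t)\le C$. By Lemma 4.1(c) and Proposition 4.2, $Y\in H^1(\mathrm I;L^2(\Omega))$ and, for a.e. $t$,
$$
|\partial_tY|_2\le C|\partial_t(g_2-g_1)|_2+C\delta\,\big(1+|\partial_tu_1|_2+|\partial_tV(\nabla u_1)|_2\big).
$$
The Cauchy–Schwarz inequality yields
$$
\max_{s\le t}|Y(s)|_2\le\int_0^t|\partial_tY|_2\,ds\le C|g_1-g_2|_{\mathscr E_t}. \tag{17}
$$

We use the corrected midpoints $v_\pm=\frac12(u_1+u_2\pm Y)$ as test functions. By the parallelogram identity,
$$
|\nabla v_\pm|^2=\tfrac12\big(|\nabla u_1|^2+|\nabla u_2|^2\big)-\tfrac14|\nabla e|^2\pm\nabla u_1\cdot\nabla Y\pm\tfrac12\nabla e\cdot\nabla Y+\tfrac14|\nabla Y|^2.
$$
Now use $\frac12|\nabla e\cdot\nabla Y|\le\frac14|\nabla e|^2+\frac14|\nabla Y|^2$, the bound $|\nabla u_2|\le g_2$, and (16). This gives
$$
|\nabla v_\pm|^2\le\tfrac12(g_1^2+g_2^2)\pm h+C\delta^2.
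$$
In other words, $|\nabla v_-|^2\le g_1^2+C\delta^2$ and $|\nabla v_+|^2\le g_2^2+C\delta^2$. Moreover,
$$
v_--u_1=\tfrac12(e-Y)=-(v_+-u_2).
$$
Apply (11) to $u_1$ with $v_-$ and to $u_2$ with $v_+$, and add. For a.e. $t$ we find $(\mu_1-\mu_2,e-Y)\le C\delta^2$, that is,
$$
(\partial_te,e-Y)+\int_\Omega\big(|\nabla u_2|^{p-2}\nabla u_2-|\nabla u_1|^{p-2}\nabla u_1\big)\cdot(\nabla e-\nabla Y)\,dx\le C\delta^2.
$$
Write $W=V(\nabla u_2)-V(\nabla u_1)$. By (1), the part of the integral containing $\nabla e$ is at least $2c_1|W|_2^2$, where $c_1=c_1(p)>0$. Since $|\nabla u_i|\le M$, the part containing $\nabla Y$ is at most $C\delta|W|_2$ in absolute value. Hence
$$
\frac12\frac d{dt}|e-Y|_2^2+c_1|W|_2^2\le C\delta^2+|\partial_tY|_2\,|e-Y|_2.
$$
Integrate from $0$, where $e-Y$ vanishes, and apply Young's inequality:
$$
\max_{s\le t}|(e-Y)(s)|_2^2+\int_0^t|W|_2^2\,ds\le C\int_0^t\delta^2\,ds+C\Big(\int_0^t|\partial_tY|_2\,ds\Big)^2.
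$$
Together with (17), this proves the theorem. □

**Remark 1.** If $g_2=sg_1$ for a constant $s$, then $Y=\frac12(s^2-1)u_1$ solves $\nabla u_1\cdot\nabla Y=h$ on the active set of $u_1$. To first order, this is the dilation used in [10] and [11]. Lemma 4.1 supplies its substitute for an arbitrary Lipschitz perturbation of the bound.

We now state the main result. Recall the constant $R_1$ of Proposition 3.2, which does not depend on $M'$.

**Theorem 4.4.** *Let $\Omega$ be a bounded $C^3$ domain, $2\le p<\infty$ and $f\in W^{1,\infty}(Q)$. Let $\mathscr C\subset\mathscr W$ be non-empty and closed, and set*
$$
\mathscr C_1=\{v\in\mathscr C:\ v(0)=0,\ |\partial_tv|_{L^2(Q)}\le R_1\}.
$$
*Suppose that*

(i) *$\Phi:\mathscr C\to\mathscr G$ and $S(\Phi(\mathscr C))\subset\mathscr C$;*

(ii) *$|\partial_t^2\Phi(v)|_{L^1(\mathrm I;L^2(\Omega))}\le M'$ for all $v\in\mathscr C_1$;*

(iii) *for some $0\le L<1/C_*$, one of the following conditions holds on $\mathscr C_1$:*

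- (A) *$|\Phi(v)-\Phi(w)|_{\mathscr E_T}\le L\,\varrho_T(v,w)$;*
- (B) *for some $L'\ge0$, of any size, and all $0<t\le T$,*
$$
|\Phi(v)-\Phi(w)|_{\mathscr E_t}\le L\,\varrho_t(v,w)+L'\Big(\int_0^t\varrho_s(v,w)^2\,ds\Big)^{1/2}.
$$

*Then $S\circ\Phi$ is a contraction of $\mathscr C_1$, for $\varrho_T$ in case* (A) *and for an equivalent metric in case* (B)*. Problem* (P) *has exactly one solution $u\in\mathscr C$. For every $u_0\in\mathscr C$, the iterates $u_n=S(\Phi(u_{n-1}))$ converge to $u$ at a geometric rate in $\varrho_T$ and in the norm of $\mathscr V$.*

*Proof.* By (i) and Proposition 3.2, $S\circ\Phi$ maps $\mathscr C$ into $\mathscr C_1$. Hence $\mathscr C_1$ is non-empty and contains every solution of (P). It is closed by weak lower semicontinuity of the norm, and therefore complete. By (ii), Theorem 4.3 applies to $\Phi(v)$ and $\Phi(w)$ for all $v,w\in\mathscr C_1$.

In case (A), $S\circ\Phi$ has Lipschitz constant at most $C_*L<1$ for $\varrho_T$.

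In case (B) we use the Bielecki metric $\varrho^\beta=\sup_{0<t\le T}e^{-\beta t}\varrho_t$, which is equivalent to $\varrho_T$. We have
$$
\Big(\int_0^t\varrho_s^2\,ds\Big)^{1/2}\le e^{\beta t}(2\beta)^{-1/2}\varrho^\beta.
$$
So the Lipschitz constant for $\varrho^\beta$ is at most $C_*(L+L'/\sqrt{2\beta})$, which is less than $1$ for large $\beta$.

Banach's fixed point theorem gives existence, uniqueness and geometric convergence in $\varrho_T$. Finally, $|u_n-u|_{\mathscr V}\le C\varrho_T(u_n,u)^{2/p}$ by (1). □

**Remark 2.** By (3), the ball $\mathscr B=\{v\in\mathscr W:\varrho_T(v,0)\le4|f|_{L^1(\mathrm I;L^2(\Omega))}\}$ contains $S(g)$ for every bound $g$ for which it exists. With $\mathscr C=\mathscr B$, the invariance in (i) is automatic, and uniqueness holds among all solutions.

**Example 4.5** (finite rank). Let $\mathscr C=\mathscr B$ and
$$
\Phi(v)=\sum_{i=1}^n\Gamma_i(v)\phi_i,\qquad \phi_i\in W^{2,\infty}(Q).
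$$
Assume that $\Phi\ge\nu$ and $|\Gamma_i|\le\bar\gamma$ on $\mathscr B$, and that $\Gamma_i$ is $L_i$-Lipschitz for $\varrho_T$. Then (i) and (ii) hold, with $M$ and $M'$ determined by $\bar\gamma$ and the $\phi_i$. In particular, $C_*$ does not depend on the $L_i$. By case (A), the QVI has a unique solution if
$$
C_*\sum_{i=1}^nL_i|\phi_i|_{\mathscr E_T}<1.
$$
For $p=2$, every functional that is Lipschitz on $\mathscr V$, as in [11], is admissible. For $p>2$, admissible functionals include those that are Lipschitz on $C(\bar{\mathrm I};L^2(\Omega))$, and Lipschitz functions of $\int_Q|\nabla v|^p$.

**Example 4.6** (memory). Let $k\in C^2(\bar Q\times\bar Q)$ and $j\in C^2(\mathbb R)$ with $j\ge\nu$. Define
$$
\Phi(v)=j(\theta[v]),\qquad \theta[v](t,x)=\int_0^t\!\!\int_\Omega k(t,x,s,y)\,v(s,y)\,dy\,ds.
$$
At time $t$, the functions $\theta[v]$, $\partial_t\theta[v]$, $\nabla\theta[v]$ and $D^2\theta[v]$ are bounded by $C\max_{s\le t}|v(s)|_2$, where $C$ now depends on $k$. The bound for $\partial_t^2\theta[v]$ has the additional term $C|\partial_tv(t)|_2$. Hence (i) and (ii) hold on $\mathscr B$.

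Since $\theta$ is linear in $v$, the same estimates give (B) with $L=0$. So the QVI has a unique solution for all $p\ge2$ and $N\ge2$, with no smallness condition on $f$, $k$, $j$ or $T$.

**Example 4.7** (a temperature-dependent bound). Let $p=2$ and $N\in\{2,3\}$, and let $j\in C^2(\mathbb R)$ satisfy $\nu\le j\le\bar j$. Put $\Phi(v)=j(\theta[v])$, where
$$
\partial_t\theta-\Delta\theta=v
$$
with zero initial and lateral values. Existence for couplings of this kind is proved in [17, Section 3.1].

The set $\mathscr C=\{v\in\mathscr W:|\nabla v|\le\bar j\}$ is closed and contains every solution of the QVI. The $L^4$ estimates for the Dirichlet heat semigroup [16] and the Gagliardo–Nirenberg inequality give, for $0<s\le T$,
$$
|e^{s\Delta}v|_{1,\infty}\le Cs^{-7/8}|v|_4,\qquad |e^{s\Delta}v|_{W^{2,\infty}(\Omega)}\le Cs^{-7/8}|v|_{W_0^{1,4}(\Omega)}.
$$
By the second estimate and Duhamel's formula, $\theta[v]$ is bounded in $L^\infty(\mathrm I;W^{2,\infty}(\Omega))$, uniformly on $\mathscr C$. The equation then bounds $\partial_t\theta[v]$. Since also $\Phi\le\bar j$, condition (i) holds.

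For $v\in\mathscr C_1$, the function $\partial_t\theta[v]$ solves the heat equation with source $\partial_tv$ and zero data. Hence $|\partial_t^2\theta[v]|_{L^2(Q)}\le R_1$, which gives (ii).

Finally, the first semigroup estimate, Young's convolution inequality and maximal $L^2$ regularity yield
$$
|\Phi(v)-\Phi(w)|_{\mathscr E_t}\le C|v-w|_{L^2(0,t;L^4(\Omega))},
$$
with $C$ depending on $j$. Since $N\le3$, we have $|v|_4\le\varepsilon|\nabla v|_2+C_\varepsilon|v|_2$ for every $\varepsilon>0$. So (B) holds with $L$ as small as we wish. The coupled problem therefore has exactly one solution, again without any smallness condition.

## 5. Discussion and further research

Theorem 4.4 shows that, for regular data, contractivity under gradient constraints does not depend on the rank of $\Phi$. The regularity of the data enters first in Lemma 3.1, where the Lipschitz continuity of $f$ and the bound on $D^2g$ control the second derivatives of the solution. We make no claim for rougher data or for domains with corners, such as the square used in the computations of [11].

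For $p>2$, the Lipschitz condition on $\Phi$ refers to $\varrho_T$. This is more restrictive than a Lipschitz condition for the norm of $\mathscr V$, and our argument does not cover the latter. Superposition operators $\Phi(v)=j(v)$ are also outside the theorem, because the norm of $\mathscr E_t$ contains derivatives that $\varrho_t$ does not control.

The description of $K(t)$ by a distance is specific to scalar gradient constraints. Constraints on the curl or on the symmetric gradient, as in [17] and [21], would need a different proof. It would also be useful to know whether Theorem 4.3 holds for the semi-discrete scheme of [11] with a constant independent of the time step.
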